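# Meta-Learning with a Near-Optimal Task Scheduler

Claude

*Autonomous unpublished manuscript*

## Abstract

A task scheduler for meta-learning picks $B$ out of $N$ candidate tasks in each of $K$ iterations. Its regret compares the final generalization loss with that of the best schedule in hindsight. Qi et al. (NeurIPS 2023) state a regret bound of $\widetilde O(1/\sqrt K)$ for their neural bandit scheduler, assuming over-parameterization, separated arm contexts and exact rewards. We propose a scheduler, PATS, which plans a whole training trajectory on validation tasks and then tracks it online. Let $T$ be $K$ times the normalized learning rate. For $T\le1$, PATS has regret $\widetilde O(T^2/\sqrt{KB})$ for smooth meta-models of any dimension, with none of those three assumptions. The result extends to wide ReLU networks and, with a growth factor, to $T>1$. A lower bound for every online scheduler matches this rate up to logarithms. We also show that greedy scheduling has worst-case regret $\Theta(T^2)$ even with exact rewards, and that beating $T^2$ by a power of $K$ is NP-hard.

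## 1 Introduction

Gradient-based meta-learning [1] usually samples its training tasks uniformly, and task schedulers try to choose them better [2]. Qi et al. [3] measure a scheduler against the best meta-parameters reachable with all candidate tasks known in advance. Their Theorem 5.2 bounds this regret by $\widetilde O(1/\sqrt K)$, plus terms that vanish with the network widths. It concerns their scheduler BASS and learning rates $\Theta(m_{\mathcal F}^{-1}/\mathrm{Poly}(K,N,L_{\mathcal F}))$, where $m_{\mathcal F}$ and $L_{\mathcal F}$ are the width and depth of the meta-model.

That bound does not show how the learning rate matters. With a sufficiently small learning rate the model barely moves, and every schedule satisfies it. With a larger one, early choices change the gradients of all later tasks, and the benchmark can exploit this over $\binom NB^K$ schedules. We determine how large this advantage is. Our contributions are as follows.

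- **[Proposed Framework]** PATS optimizes a fractional schedule on validation tasks. It then selects each batch to land near a shifted point of the planned trajectory.
- **[Regret Bound]** We prove the dimension-free rate $\widetilde O(T^2/\sqrt{KB})$, which gains a factor $T^2/\sqrt B$ over [3], up to logarithms. The proof approximates every reachable trajectory by one that uses few tasks. It also shows that the leading fluctuations of PATS and of the benchmark cancel.
- **[Lower Bounds]** No online scheduler improves this rate by more than logarithms, even for convex quadratic losses in the plane. We also find the exact worst-case orders for uniform and greedy scheduling.

## 2 Related Works

**Task Scheduling and Data Selection.** The closest work is [3], whose protocol and regret we keep. We know of no later bound for this regret. Actor-Curator [4] competes with the best available arms of each round, and OptiSelect [5] analyzes the one-step gain of top-$B$ selection. These benchmarks do not follow the trajectory that a different schedule would have produced.

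**Optimal Control of Training.** Lessard et al. [6] treat teaching as optimal control and observe that greedy teaching can be far from optimal. Cui et al. [7] optimize selection policies through low-dimensional limiting equations for Gaussian data. Online stochastic convex programming [8] has hindsight guarantees when the available increments do not depend on the state. In our problem they do depend on it, and the objective need not be convex.

**Techniques.** Park et al. [9] obtain dimension-free covers of SGD iterates under piecewise strong convexity. Our cover instead applies Maurey's empirical method [10] along a trajectory. We combine it with Zhang's cover of linear classes [11], Dudley's chaining [12], and symmetrization for sample-dependent classes, as in [13]. The tracking rule adapts Blackwell's approachability [14], extremal aiming [15] and drift-plus-penalty control [16].

## 3 Problem Definition and Learning Objective

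In iteration $k\in[K]$, the learner receives a pool of $N$ tasks drawn independently from $\mathcal P$. It picks a batch $\Omega_k$ of $B$ of them before seeing later pools. As in [3], it may also draw validation tasks from $\mathcal P$.

**Meta-training Process.** A task $\mathcal T$ includes a support set and an independent query set. Let $\ell(\cdot;\mathcal T)$ be its query loss after $J$ inner gradient steps of size $\eta_1$. The outer loop subtracts $\eta_2$ times the average meta-gradient of the batch from $\Theta\in\mathbb R^p$.

Fix a gradient scale $G>0$ and use the coordinates $x=G(\Theta-\Theta^{(0)})$. Let $g(x;\mathcal T)$ be the meta-gradient divided by $G$, and put $\tau=\eta_2G^2$. The outer loop becomes

$$x_0=0,\qquad x_k=x_{k-1}-\tau g_{\Omega_k}(x_{k-1}),\qquad g_\Omega(x)=\frac1B\sum_{\mathcal T\in\Omega}g(x;\mathcal T).\tag{1}$$

We call $T=\tau K$ the *training time*. We do not require $g=\nabla\ell$, so first-order meta-learning is included.

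**Learning Objective.** Let $F(x)=\mathbb E_{\mathcal T\sim\mathcal P}\,\ell(x;\mathcal T)$. Let $(x_k^*)$ be the trajectory with the smallest final value of $F$ among all schedules on the realized pools. The regret of [3, Eq. 5] is

$$R(K)=F(x_K)-F(x_K^*).$$

Below, $C$ and $c$ denote positive absolute constants whose values may change.

## 4 Proposed Framework: PATS

### 4.1 Planning on Validation Pools

Draw $n\ge K$ validation pools $(\mathcal T'_{j,i})_{j\in[n],i\in[N]}$. Let $\widehat F$ be the average of their $nN$ losses, and let $\hat h=\nabla\widehat F(0)$. Define

$$\mathcal W=\Big\{w:\ 0\le w_{j,i}\le\tfrac1{nB},\ \sum_iw_{j,i}=\tfrac1n\text{ for all }j\Big\},\qquad g_w(x)=\sum_{j,i}w_{j,i}\,g(x;\mathcal T'_{j,i}).$$

Thus $w$ chooses a fractional batch in each validation pool and averages over the pools. A *plan* is a sequence $w_1,\dots,w_K\in\mathcal W$, with trajectory $y_0=0$ and $y_k=y_{k-1}-\tau g_{w_k}(y_{k-1})$.

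### 4.2 Tracking the Plan

With weights $\kappa_k>0$ given in Theorem 5.2, iteration $k$ approximately minimizes

$$\Big\|x_{k-1}-\tau g_\Omega(x_{k-1})-y_k+\frac{\hat h}{2\kappa_k}\Big\|^2\tag{2}$$

over batches $\Omega$. The target lies downhill from $y_k$. This lets PATS profit from an unusually good pool, as the benchmark does.

---

**Algorithm 1: Plan-And-Track Scheduler (PATS)**

1. Draw $n$ validation pools, and form $\widehat F$ and $\hat h$.
2. Find a plan that minimizes $\widehat F(y_K)$ up to an error $\varepsilon_{\rm plan}\ge0$.
3. For $k=1,\dots,K$, receive the pool, choose $\Omega_k$ minimizing (2) up to $2\tau^2/B$, and update by (1).

---

**Remark 1** (Choosing the Batch). *Line 3 needs no enumeration. Replace the batch by $\alpha\in[0,1]^N$ with $\sum_i\alpha_i=B$, and solve the resulting convex quadratic program. Then add $(2\tau^2/B^2)\sum_i\alpha_i(1-\alpha_i)\le2\tau^2/B$ to the objective. When $\|g\|\le1$, the new objective is concave along any transfer of mass between two coordinates. At most $N$ transfers therefore make $\alpha$ integral without increasing it. This is pipage rounding [17].*

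## 5 Theoretical Analysis

**Assumption 5.1** (Smoothness). *On $\mathbb B=\{x:\|x\|\le T\}$, for every task, $g(\cdot;\mathcal T)$ and $\nabla\ell(\cdot;\mathcal T)$ have norm at most $1$ and are $1$-Lipschitz.*

In the original coordinates, these gradients are bounded by $G$ and are $G^2$-Lipschitz. All trajectories and plans then stay in $\mathbb B$.

Let $\rho\in[1,1+\tau]$ be a common Lipschitz constant of the maps $x\mapsto x-\tau g(x;\mathcal T)$ on $\mathbb B$. The choice $\rho=1+\tau$ is always valid. For $\delta\in(0,1)$, set

$$\Lambda=\rho^K\le e^T,\qquad\Gamma=1+\Lambda T,\qquad\varepsilon_j=\frac{\log^{3/2}(ejN)+\sqrt{\log(1/\delta)}}{\sqrt{jB}}.$$

**Theorem 5.2.** *Suppose Assumption 5.1 holds, $1\le B\le N$ and $n\ge K$. Run Algorithm 1 with $\kappa_K=1/(\Lambda\Gamma\varepsilon_K)$ and $\kappa_{k-1}=\rho^2(1+3/K)\kappa_k$. With probability at least $1-\delta$,*

$$R(K)\le C\,\Gamma\big(\Lambda T^2\varepsilon_K+\Gamma T\varepsilon_n\big)+\varepsilon_{\rm plan}.$$

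*In particular, if $T\le1$, $n\ge K/T^2$ and $\varepsilon_{\rm plan}=0$, then*

$$R(K)=\widetilde O\Big(\frac{T^2}{\sqrt{KB}}\Big).$$

The proof is in Appendix C.1. With only one validation pool per iteration, that is $n=K$, the rate for $T\le1$ is $\widetilde O(T/\sqrt{KB})$. If each $g(\cdot;\mathcal T)$ is the gradient of a convex $C^2$ function and $\tau\le2$, we may take $\rho=1$. The bound is then $\widetilde O((1+T)^3/\sqrt{KB})$ for all $T$.

The next result covers the over-parameterized setting of [3].

**Corollary 5.3** (Wide ReLU Networks). *Let the meta-model be the scalar-output ReLU network of [18], with Gaussian initialization, trained hidden layers and unit-norm inputs. Use first-order meta-gradients. Suppose each task has at most $d_0$ samples. Suppose the sample loss lies in $[0,1]$ and its first three derivatives in the network output are $O(1)$.*

*Put $G=C\sqrt{m_{\mathcal F}L_{\mathcal F}}$ and $n=\lceil K/T^2\rceil$. Assume $T\le1$, $J\eta_1G^2\le1$ and $m_{\mathcal F}\ge\mathrm{Poly}(L_{\mathcal F},\log(nNd_0/\delta))$. Train the network on the batches that PATS, with $\varepsilon_{\rm plan}=0$, selects for its linearization at $\Theta^{(0)}$. With probability at least $1-\delta$,*

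$$R(K)=\widetilde O\Big(\frac{T^2}{\sqrt{KB}}+\frac{L_{\mathcal F}^3}{m_{\mathcal F}^{1/6}}\Big).$$

As in [3], polynomial width makes the width term negligible. We now turn to lower bounds.

**Theorem 5.4.** *There is an absolute $K_0$ with the following property. For all $K\ge K_0$, $N\ge2B$ and $T\le1$, some instance of Assumption 5.1 forces every online scheduler to have*

$$\mathbb P\Big(R(K)\ge\frac{cT^2}{\sqrt{KB}}\Big)\ge c.$$

*The instance has convex quadratic losses on $\mathbb R^2$ and $g=\nabla\ell$. The scheduler may know $\mathcal P$ and may be randomized.*

Call a scheduler *greedy* if it takes the $B$ tasks with the largest exact rewards $1-F(x_{k-1}-\tau g(x_{k-1};\mathcal T))$. These are the arm rewards that BASS estimates.

**Proposition 5.5.** *Let $T\le1$, $K\ge4$ and $N\ge2B$, and consider the instances of Assumption 5.1.*

1. *The worst-case expected regret is $\Theta(T)$ for uniform sampling and $\Theta(T^2)$ for the greedy scheduler.*
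2. *Taking the $B$ largest scores $\langle\hat h,g(x_{k-1};\mathcal T)\rangle$ gives $R(K)\le5T^2+CT\varepsilon_n$ with probability at least $1-\delta$.*
3. *Fix rational $a>1$ and $b>0$, and let $\tau=K^{-a}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no scheduler running in time polynomial in $K$, $N$ and the instance size has $R(K)\le T^2K^{-b}$ with probability $2/3$ on every instance.*

The polynomial in the learning rate of [3] is unspecified, so Table 1 lists the rates for $\tau=K^{-a}$ with $a\ge1$. Our bound is smaller by a power of $K$ for every $a>1$. At $a=1$ the powers of $K$ agree, and our bound gains $\sqrt B$ while losing a logarithm. In that case the greedy scheduler has constant worst-case regret.

**Table 1:** Regret for $\tau=K^{-a}$, omitting logarithms and width terms.

| Scheduler | Regret | Status |
|---|---|---|
| Uniform sampling | $K^{1-a}$ | tight |
| Greedy with exact rewards | $K^{2-2a}$ | tight |
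| BASS | $K^{-1/2}$ | bound stated in [3] |
| **PATS** | $K^{3/2-2a}/\sqrt B$ | optimal among online schedulers |

## 6 Conclusion

For smooth meta-learning problems with $T\le1$ and $N\ge2B$, the minimax scheduling regret is $T^2/\sqrt{KB}$ up to logarithms. Exact one-step rewards reduce the regret of uniform sampling from $T$ to $T^2$. Planning gains the remaining factor $\sqrt{KB}$, at a computational cost that cannot be polynomial in general unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

# A Appendix: Assumption 5.1 for Wide Networks (Proof of Corollary 5.3)

Write $m=m_{\mathcal F}$ and $L=L_{\mathcal F}$. We use the following facts from [18, Theorem 5 and Section 7]. Fix a unit input and a radius $\omega=\Theta((mL)^{-1/2})$. If $m\ge\mathrm{Poly}(L)$, then with probability at least $1-e^{-\sqrt m}$:

- the network gradient at initialization has norm $O(\sqrt{mL})$;
- within distance $\omega$ of initialization, the gradient changes by a relative amount $\widetilde O(\omega^{1/3}L^3)$;
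- within the same distance, the output differs from its linearization by $\widetilde O(L^3\omega^{4/3}\sqrt m)$.

Take $\omega=2/G$, and call a task good if these statements hold for all its inputs. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta/3$ over initialization, bad tasks have mass at most $b_0=3d_0e^{-\sqrt m}/\delta$. The width condition gives $b_0\le\min\{m^{-1/6},\delta/(6nN)\}$. Hence all sampled tasks are good except with probability $\delta/3$. Given that they are, they are i.i.d. from $\mathcal P$ conditioned on being good. This conditioning changes $F$ by at most $b_0$.

For good tasks, a large enough constant in $G$ bounds the first three $x$-derivatives of the linearized support and query losses by $1/10$. Since $J\eta_1G^2\le1$, the linearized adaptation map has first derivative at most $e^{1/10}$ and second derivative at most $e^{1/5}/10$. The chain rule gives Assumption 5.1, so Theorem 5.2 applies to the linearized model with confidence $\delta/3$.

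On $\|x\|\le2$, the true and linearized sample losses, and their gradients, differ by $\zeta=\widetilde O(L^3m^{-1/6})$. In particular, the true gradients have norm at most $1$, so all inner and outer iterates stay in this ball. The discrete Gronwall inequality, applied first to the inner loop and then to the outer loop, shows that the two final losses differ by $O(\zeta)$ for every schedule. The two regrets therefore differ by $O(\zeta+b_0)$. ∎

# B Appendix: Limitation

Our guarantee concerns a new scheduler and does not sharpen the analysis of BASS itself. PATS needs $K$ and its validation tasks in advance. Its planning step is a nonconvex optimization, and Proposition 5.5 shows that such a cost is unavoidable in general. The lower bounds concern the class in Assumption 5.1 with $T\le1$, rather than a particular architecture. We do not know the optimal logarithms or the optimal growth for large $T$. Corollary 5.3 assumes three bounded derivatives of the loss, a condition not listed in [3]. We report no experiments.

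# C Appendix: Theoretical Analysis

Let $\operatorname{top}(z)$ be the mean of the $B$ largest entries of $z$. It is $1$-Lipschitz in the maximum norm. For the $k$-th candidate pool, define

$$H_k(x,\lambda)=\max_\Omega\langle\lambda,g_\Omega(x)\rangle=\operatorname{top}\big((\langle\lambda,g(x;\mathcal T_{k,i})\rangle)_{i\in[N]}\big).$$

Let $\bar H(x,\lambda)$ be its expectation over a fresh pool. Its average over the validation pools is $\widehat H(x,\lambda)=\max_{w\in\mathcal W}\langle\lambda,g_w(x)\rangle$. The fluctuation that will cancel is

$$Z=\tau\sum_{k=1}^KZ_k,\qquad Z_k=(H_k-\bar H)(0,\hat h).$$

A *mixture path* over a finite list of tasks starts at $0$ and satisfies $x_k=x_{k-1}-\tau\sum_i\alpha_{k,i}g(x_{k-1};\mathcal T_i)$, for arbitrary probability vectors $\alpha_k$. Schedules and plans give mixture paths. Each step map is $\rho$-Lipschitz.

For sequences of $K$ vectors, define

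$$\langle a,e\rangle_*=\langle a_K,e_K\rangle+\frac1K\sum_{k<K}\langle a_k,e_k\rangle,\qquad\lambda_k(a)=a_K+\frac1K\sum_{k\le j<K}a_j.$$

Then $\langle\lambda_k(a),v\rangle=\langle a,(v\mathbf 1_{j\ge k})_j\rangle_*$, and the last sequence has norm at most $\sqrt2\|v\|$. Let $\mathcal A=\{a:\|a\|_*\le\sqrt2\Lambda T\}$. On this set, $\|\lambda_k(a)\|\le2\Lambda T$.

## C.1 Bounding Error Terms (Proof of Theorem 5.2)

We work on the events of Lemmas C.1 and C.2 below, which hold together with probability at least $1-\delta$. On $\mathbb B$, the gradient of $F$ is within $T$ of $\nabla F(0)$. With Lemma C.1(b), this gives

$$F(x')-F(x)\le\langle\hat h,x'-x\rangle+T\|x'-x\|+CT\varepsilon_n\qquad(x,x'\in\mathbb B).\tag{3}$$

For a comparison plan $w'$ with trajectory $y'$, to be chosen below, write

$$R(K)=\underbrace{F(x_K)-F(y_K)}_{I_1}+\underbrace{F(y_K)-F(y'_K)}_{I_2}+\underbrace{F(y'_K)-F(x^*_K)}_{I_3}.$$

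**[Bounding term $I_1$]** Let $d_k=x_k-y_k$ and $\Phi_k=\langle\hat h,d_k\rangle+\kappa_k\|d_k\|^2$. By (3),

$$I_1\le\Phi_K+\frac{T^2}{4\kappa_K}+CT\varepsilon_n.$$

By Lemma C.1(a), the quantity $\beta$ in Lemma C.2 is at most $C\Gamma\varepsilon_n$. Also $\varepsilon_n\le C\varepsilon_K$ and $\kappa_0\le e^3\Lambda/(\Gamma\varepsilon_K)$. Lemma C.2 therefore yields

$$I_1\le-Z+C\Gamma\Lambda T^2\varepsilon_K+C\Gamma T\varepsilon_n.$$

**[Bounding term $I_2$]** For every comparison plan, line 2 of Algorithm 1 and Lemma C.1(b) give $I_2\le C\Lambda T\varepsilon_n+\varepsilon_{\rm plan}$.

**[Bounding term $I_3$]** Let $u_k^*$ be the mean gradient used by the benchmark in iteration $k$. Define

$$z_k=-\tau\sum_{j\le k}g_{w'_j}(x^*_{j-1})\in\mathbb B,\qquad e_k=z_k-x_k^*=\tau\sum_{j\le k}\big(u_j^*-g_{w'_j}(x^*_{j-1})\big).$$

Comparing the recursions for $y'$ and $z$ gives $\|y'_k-z_k\|\le\rho\|y'_{k-1}-z_{k-1}\|+\tau\|e_{k-1}\|$. Hence $\|y'_K-z_K\|\le\Lambda\tau\sum_{k<K}\|e_k\|$. Since $F$ is $1$-Lipschitz, (3) and Cauchy–Schwarz imply

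$$I_3\le\langle\hat h,e_K\rangle+\sqrt2\Lambda T\|e\|_*+CT\varepsilon_n.$$

The sequence $e$ is affine in $w'\in\mathcal W^K$, and $\sqrt2\Lambda T\|e\|_*=\max_{a\in\mathcal A}\langle a,e\rangle_*$. Choose $w'$ to minimize the right side. By the minimax theorem, its first two terms then equal

$$\max_{a\in\mathcal A}\ \tau\sum_k\Big[\langle\hat h+\lambda_k(a),u_k^*\rangle-\widehat H\big(x^*_{k-1},\hat h+\lambda_k(a)\big)\Big].$$

Each bracket is at most $(H_k-\bar H)+(\bar H-\widehat H)$, evaluated at $(x^*_{k-1},\hat h+\lambda_k(a))$. Since $\|\hat h+\lambda_k(a)\|\le2\Gamma$, parts (c) and (a) of Lemma C.1 give

$$I_3\le Z+C\Gamma\Lambda T^2\varepsilon_K+C\Gamma^2T\varepsilon_n.$$

**[Summing up the results]** The terms $\pm Z$ cancel. Finally, $\Lambda\le e\Gamma$, as one sees by considering $T\le1$ and $T>1$ separately. This proves the theorem. ∎

## C.2 Performance Guarantee for the Planning and Tracking Modules

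**Lemma C.1.** *With probability at least $1-\delta/2$, the following hold.*

*(a) For every $\lambda$ and every point $x$ of a mixture path over the candidate tasks, $|(\widehat H-\bar H)(x,\lambda)|\le C\Gamma\varepsilon_n\|\lambda\|$.*

*(b) $\|\hat h-\nabla F(0)\|\le C\varepsilon_n$. Moreover, $|(\widehat F-F)(y)-(\widehat F-F)(0)|\le C\Lambda T\varepsilon_n$ at the endpoint $y$ of every plan.*

*(c) For every $a\in\mathcal A$ and every mixture path $(x_k)$ over the candidate tasks,*

$$\tau\sum_k(H_k-\bar H)\big(x_{k-1},\hat h+\lambda_k(a)\big)\le Z+C\Gamma\Lambda T^2\varepsilon_K.$$

**Proof.** We apply Lemma C.6 four times, each with failure probability $\delta/8$ and $L=C\log(ejN)$.

(a) Condition on the candidate pools. Take $j=n$, $f^\circ=0$ and the functions $\langle\lambda,g(x;\cdot)\rangle$ with $\|\lambda\|\le1$. Cover the possible $x$ at radius $u/2$ by Lemma C.3, paying a factor $K+1$ for the time index. For each center, cover the linear class at radius $u/2$ by Lemma C.4. This verifies the hypothesis with $A=\Gamma$. Homogeneity extends the result to all $\lambda$.

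(b) Take $j=n$ and $f^\circ=0$, and replace $B$ by $N$, so that $\operatorname{top}$ is the pool mean. For the first claim, use $\langle\lambda,\nabla\ell(0;\cdot)\rangle$ with $\|\lambda\|\le1$, Lemma C.4 and $A=1$. For the second, use $\ell(y;\cdot)-\ell(0;\cdot)$. After any exchange of tasks with a second sample, $y$ is the endpoint of a mixture path over the combined $2nN$ tasks. Lemma C.3 thus allows $A=\Lambda T$.

(c) Condition on the validation pools. Take $j=K$ and

$$f^\circ=\langle\hat h,g(0;\cdot)\rangle,\qquad f_k=\langle\hat h+\lambda_k(a),g(x_{k-1};\cdot)\rangle.$$

Then $|f_k-f^\circ|\le3\Lambda T$, and $f_k$ is $2\Gamma$-Lipschitz in $x_{k-1}$. Cover the mixture paths over the combined $2KN$ tasks at radius $u/(4\Gamma)$. For each center, apply Lemma C.4 to $a$ at radius $u/2$, using $\langle\cdot,\cdot\rangle_*$. The resulting cover has logarithmic size at most $C\Gamma^2\Lambda^2T^2\log(eKN)/u^2$. Take $A=3\Gamma\Lambda T$, and multiply the conclusion of Lemma C.6 by $T$. ∎

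**Lemma C.2.** *Let $\beta_k=\sup_{\|\lambda\|\le1}(\widehat H-\bar H)(x_{k-1},\lambda)$ along the trajectory of PATS, and let $\beta=\max_k\beta_k$. With probability at least $1-\delta/2$,*

$$\Phi_K+Z\le\frac{T^2}{\kappa_K}+T\beta+C\kappa_0T^2\Big(\beta^2+\frac{\log(2/\delta)}{KB}\Big).$$

**Proof.** Condition on everything before the $k$-th pool arrives. Write $x=x_{k-1}$, $\kappa=\kappa_k$ and

$$v=g_{w_k}(x),\qquad q=d_{k-1}-\tau\big(v-g_{w_k}(y_{k-1})\big),\qquad P=\rho\|d_{k-1}\|.$$

Then $\|q\|\le P$ and $\langle\hat h,q\rangle\le\langle\hat h,d_{k-1}\rangle+\tau P$. A batch with mean gradient $u$ gives $d_k=q-\tau(u-v)$. With $\lambda=\hat h+2\kappa q$, its value of $\Phi_k$ is

$$\langle\hat h,q\rangle+\kappa\|q\|^2-\tau\langle\lambda,u-v\rangle+\kappa\tau^2\|u-v\|^2.\tag{4}$$

PATS minimizes (4) up to $2\kappa\tau^2/B$, so we may compare it with any reference batch.

**[A reference batch]** Give each task an independent noise uniform on $[0,\iota]$. Let $u(\lambda')$ be the mean gradient of the $B$ tasks with the largest values of $\langle\lambda',g(x;\mathcal T)\rangle$ plus noise. Ties have probability zero, so $\bar u(\lambda')=\mathbb E\,u(\lambda')$ is continuous. Brouwer's theorem on the ball of radius $4\kappa\tau$ gives a vector $\mu$ with

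$$\mu=-2\kappa\tau\big(\bar u(\lambda+\mu)-v\big).$$

Set $\lambda'=\lambda+\mu$, $u=u(\lambda')$ and $\xi=u-\bar u(\lambda')$. Expanding the square shows that the last two terms of (4) equal

$$-\tau\langle\lambda',u-v\rangle-\frac{\|\mu\|^2}{4\kappa}+\kappa\tau^2\|\xi\|^2.$$

We have $\langle\lambda',u\rangle\ge H_k(x,\lambda')-\iota$ and $\langle\lambda',v\rangle\le\widehat H(x,\lambda')\le\bar H(x,\lambda')+\beta_k\|\lambda'\|$. With $X=(H_k-\bar H)(x,\lambda')-Z_k$, it follows that

$$\begin{aligned}\Phi_k+\tau Z_k\le{}&\langle\hat h,d_{k-1}\rangle+\tau P+\kappa P^2+\tau\beta_k(1+2\kappa P+\|\mu\|)-\frac{\|\mu\|^2}{4\kappa}\\&+\frac{2\kappa\tau^2}B+\tau\iota-\tau X+\kappa\tau^2\|\xi\|^2.\end{aligned}\tag{5}$$

**[The random terms]** The two score functions defining $X$ differ by at most $\Delta=T+2\kappa P+\|\mu\|$. Put $\theta=B/(1536K\tau^2\kappa_0)$, so that $2\theta\kappa\tau^2\le B/32$. Cauchy–Schwarz and Lemma C.5(b) give

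$$\begin{aligned}\frac1\theta\log\mathbb E\,e^{\theta(-\tau X+\kappa\tau^2\|\xi\|^2)}&\le\frac{64\theta\tau^2\Delta^2}B+\frac{36\kappa\tau^2}B\\&\le\frac{T^2}{8K\kappa}+\frac{\kappa P^2}{2K}+\frac{\|\mu\|^2}{8\kappa}+\frac{36\kappa\tau^2}B.\end{aligned}$$

**[The supermartingale]** In (5), use

$$\tau P\le\frac{\kappa P^2}K+\frac{T^2}{4K\kappa},\quad2\tau\beta_k\kappa P\le\frac{\kappa P^2}K+K\kappa\tau^2\beta_k^2,\quad\tau\beta_k\|\mu\|\le\frac{\|\mu\|^2}{8\kappa}+2\kappa\tau^2\beta_k^2.$$

The terms in $\mu$ cancel. The terms in $P^2$ sum to at most $\kappa_{k-1}\|d_{k-1}\|^2$. Letting $\iota\to0$, we obtain the conditional bound $\mathbb E\,e^{\theta(\Phi_k+\tau Z_k)}\le e^{\theta(\Phi_{k-1}+b_k)}$, where

$$b_k=\frac{T^2}{K\kappa_K}+\tau\beta_k+\kappa_0\tau^2\Big(3K\beta_k^2+\frac{38}B\Big).$$

Each $b_k$ is determined before pool $k$. Thus $\exp\big(\theta[\Phi_k+\sum_{j\le k}(\tau Z_j-b_j)]\big)$ is a supermartingale starting at $1$. By Markov's inequality, $\Phi_K+Z\le\sum_kb_k+\log(2/\delta)/\theta$ with probability at least $1-\delta/2$. This is the claim. ∎

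## C.3 Ancillary Lemmas

**Lemma C.3** (Sparse Trajectories). *Fix $M$ tasks and $u>0$. In the norm $\max_k\|x_k\|$, their mixture paths have a $u$-cover of logarithmic size at most $10\Lambda^2T^2\log(KM+1)/u^2$, consisting of sequences in $\mathbb B$.*

**Proof.** If $u\ge T$, use the zero sequence. Otherwise let $s=\lceil4\Lambda^2T^2/u^2\rceil\le5\Lambda^2T^2/u^2$. Given a path with weights $\alpha$, draw independent counts $\nu_{k,i}\sim\mathrm{Poisson}(s\alpha_{k,i}/K)$. With $\Pi$ the projection onto $\mathbb B$, set $\tilde x_0=0$ and

$$\tilde x_k=\Pi\Big(\tilde x_{k-1}-\frac Ts\sum_i\nu_{k,i}\,g(\tilde x_{k-1};\mathcal T_i)\Big).$$

Given the past, the point being projected has mean equal to the exact step from $\tilde x_{k-1}$, and total variance at most $T^2/(sK)$. Projection does not increase its distance to $x_k$. Hence

$$\rho^{-2k}\|\tilde x_k-x_k\|^2+\frac{(K-k)T^2}{sK}$$

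is a nonnegative supermartingale starting at $T^2/s$. By the maximal inequality, $\max_k\|\tilde x_k-x_k\|\le2\Lambda T/\sqrt s\le u$ with probability at least $3/4$. Also $\sum\nu_{k,i}\le2s$ with probability at least $1/2$. Some array of counts therefore has both properties. The array determines $\tilde x$, and at most $(KM+1)^{2s}$ arrays have sum at most $2s$. ∎

**Lemma C.4** (cf. [11]). *Let $\phi_1,\dots,\phi_M$ have norm at most $1$ in a Hilbert space. The set $\{(\langle\lambda,\phi_i\rangle)_i:\|\lambda\|\le r\}$ has a $u$-cover in the maximum norm of logarithmic size at most $r^2\log(2M+1)/u^2$.*

**Proof.** Start at $\tilde\lambda=0$. While $|\langle\lambda-\tilde\lambda,\phi_i\rangle|>u$ for some $i$, add $\pm u\phi_i$ with the matching sign. Each step lowers $\|\lambda-\tilde\lambda\|^2$ by at least $u^2$, so there are at most $r^2/u^2$ steps. ∎

The next lemma supplies the factor $1/\sqrt B$. Ordinary bounded differences would give only $\sqrt N/B$.

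**Lemma C.5** (Top-$B$ Concentration). *Each item carries two bounded scores $z,z'$ with $|z-z'|\le\Delta$, and a vector of norm at most $1$. For a pool of $N$ items, let $D=\operatorname{top}(z)-\operatorname{top}(z')$. Let $u$ be the mean vector of the $B$ items with the largest $z$. For statements about $u$, assume ties have probability zero.*

*(a) Suppose the pool takes one item from each of $N$ fixed pairs, uniformly and independently. Then, for all real $\theta$,*

$$\mathbb Ee^{\theta(D-\mathbb ED)}\le e^{8\theta^2\Delta^2/B},\qquad\mathbb Ee^{B\|u-\mathbb Eu\|^2/8}\le3.$$

*(b) Suppose the items are i.i.d. Then, for all real $\theta$ and $0\le t\le B/32$,*

$$\mathbb Ee^{\theta(D-\mathbb ED)}\le e^{32\theta^2\Delta^2/B},\qquad\mathbb Ee^{t\|u-\mathbb Eu\|^2}\le e^{36t/B}.$$

**Proof.** (a) Let $t_i$ be the $B$-th largest $z$-score among the other $N-1$ items, with $t_i=-\infty$ if $B=N$. Define $t_i'$ in the same way for $z'$. The quantity $BD$ depends on item $i$ only through $\max(z_i,t_i)-\max(z_i',t_i')$, which lies in $[-\Delta,\Delta]$. So switching item $i$ changes $D$ by at most $2\Delta/B$. It has no effect if both items of the pair have scores at most $t_i$ and $t_i'$, respectively.

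Rank the pairs from the top by their larger $z$-score, and separately by their larger $z'$-score. Let $r_i$ be the smaller of the two ranks of pair $i$. Reveal the choices in nonincreasing order of $r_i$. When pair $i$ is revealed, the first $r_i-1$ pairs of each ranking are still unrevealed. If, in each ranking, at least $B$ of these contribute their larger item, switching $i$ has no effect. This condition fails with probability at most $2\pi(r_i)$, where

$$\pi(r)=\mathbb P\big(\mathrm{Bin}(r-1,\tfrac12)<B\big).$$

The Doob martingale increment is half the conditional mean effect of a switch, so it is bounded by $2\Delta\pi(r_i)/B$. Now $\sum_{r\ge1}\pi(r)=2B$, the expected waiting time for $B$ heads. Each value of $r_i$ occurs at most twice. The squared increment bounds therefore sum to at most $16\Delta^2/B$, and Hoeffding's lemma gives the first inequality.

A switch changes $u$ by at most $2/B$. Using the $z$-ranking alone, the increments are bounded by $\pi(r_i)/B$, with squared sum at most $2/B$. A Hilbert-valued martingale starting at $0$, whose squared increment bounds sum to $b^2$, has tail at most $2e^{-s^2/(2b^2)}$ at level $s$ [19, Theorem 3.5]. Integrating the tail $2e^{-Bs^2/4}$ gives the second inequality.

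(b) Pair the pool with an independent copy, and exchange paired items at random. Let $\mathbb E_\sigma$ average over the exchanges. For any convex $\varphi$, Jensen's inequality and convexity give

$$\mathbb E\varphi(D-\mathbb ED)\le\mathbb E\varphi(D-D_{\rm copy})\le\mathbb E\varphi\big(2(D-\mathbb E_\sigma D)\big).$$

The same holds for $u$. Part (a) now gives the first inequality and $\mathbb Ee^{B\|u-\mathbb Eu\|^2/32}\le3$. Jensen's inequality and $32\log3<36$ finish the proof. ∎

**Lemma C.6** (Uniform Deviation). *Let $S=(S_1,\dots,S_j)$ be independent pools, and let $f^\circ$ be a fixed bounded function of a task. Let $\mathcal G(S)$ be a class of sequences $f=(f_1,\dots,f_j)$ with $|f_k-f^\circ|\le A$.*

*For two samples $S,S'$, take the union of these classes over all exchanges of corresponding tasks, and evaluate each $f_k$ on $S_k$ and $S_k'$. Suppose the resulting set $\mathcal Z$ of arrays always has maximum-norm $u$-covers of logarithmic size at most $A^2L/u^2$ for $0<u\le A$, where $L\ge1$. Define*

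$$D(f)=\frac1j\sum_k\big[\operatorname{top}f_k(S_k)-\mathbb E_{S'}\operatorname{top}f_k(S_k')\big],$$

*where $S'$ is an independent copy of $S$. With probability at least $1-\delta$,*

$$\sup_{f\in\mathcal G(S)}|D(f)-D(f^\circ)|\le CA\,\frac{\sqrt L\log(ejB)+\sqrt{\log(1/\delta)}}{\sqrt{jB}}.$$

Our classes depend continuously on compact finite-dimensional parameters, so the suprema are measurable.

**Proof.** Let $Y(f)=j^{-1}\sum_k[\operatorname{top}f_k(S_k)-\operatorname{top}f_k(S_k')]$. By Jensen's inequality, for $r\ge1$, the $L^r$ norm of the supremum is at most that of $\sup_{z\in\mathcal Z}|Y(z)-Y(f^\circ)|$.

Exchanging corresponding tasks at random preserves the law of $(S,S')$ and leaves $\mathcal Z$ unchanged. We may therefore condition on the pairs and use only the randomness of the exchanges. For any two arrays, $Y(z)-Y(z')$ is centered. Lemma C.5(a), Cauchy–Schwarz and independence across pools give

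$$\mathbb Ee^{\theta(Y(z)-Y(z'))}\le\exp\Big(\frac{32\theta^2\|z-z'\|_\infty^2}{jB}\Big).$$

Chain from $f^\circ$ through covers of radii $2^{-l}A$, for $1\le l\le\lceil\log_2(2jB)\rceil$. Level $l$ has at most $\exp(2\cdot4^lL)$ links, each of length at most $3\cdot2^{-l}A$. The largest increment at this level has $L^r$ norm at most $CA(\sqrt L+2^{-l}\sqrt r)/\sqrt{jB}$. The remainder after the last level is at most $A/\sqrt{jB}$, since $Y$ is $2$-Lipschitz. Sum over the levels, and apply Markov's inequality with $r=\max\{1,\log(1/\delta)\}$. ∎

## C.4 Lower Bound for Online Schedulers (Proof of Theorem 5.4)

In all our lower bounds the support loss is constant, so adaptation is the identity and $g=\nabla\ell$.

**[The pools]** A task has type $\sigma\in\{-1,0,1\}$, with $\mathbb P(\sigma=1)=\mathbb P(\sigma=-1)=B/(2N)$. For pool $k$, let $M_k=\operatorname{top}(\sigma)$ and $m_k=\operatorname{top}(-\sigma)$. The mean type $u_k$ of a batch lies in $[-m_k,M_k]$, and both endpoints are available. Put $\mu=\mathbb EM_k=\mathbb Em_k$ and $\varsigma^2=\operatorname{Var}(M_k-m_k)$. We claim

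$$\mu\ge\frac19,\qquad\varsigma^2\ge\frac1{4B},\qquad\operatorname{Var}M_k\le\frac CB,\qquad\mathbb E|M_k-m_k|^3\le C\varsigma^3.\tag{6}$$

For the first claim, take the maximum in each of $B$ disjoint groups of $r=\lfloor N/B\rfloor\ge2$ tasks. By symmetry, the expected maximum is half the expected range. A group has exactly one nonzero type with probability $r(B/N)(1-B/N)^{r-1}\ge2/(3e)$. Hence $\mu\ge1/(3e)$.

For the second, $\phi=B(M_k-m_k)$ is nondecreasing in each type. Raising $\sigma_i$ from $0$ to $1$ increases $\phi$ by at least $1$ if fewer than $B$ other types equal $1$. By Markov's inequality, this has probability at least $1/2$. The change from $-1$ to $0$ is symmetric. Thus $\mathbb E[\phi\sum_i\sigma_i]\ge B/2$. Since $\operatorname{Var}\sum_i\sigma_i=B$, Cauchy–Schwarz gives $\operatorname{Var}\phi\ge B/4$. The last two claims now follow from Lemma C.5(b).

**[The losses]** Let $w=x+(1,1)$. For a small absolute constant $\alpha$, set

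$$\ell(x;\sigma)=\tfrac12+\alpha\Big[\tfrac{1-\sigma}2w_1^2+\tfrac{1+\sigma}2w_2^2-3(w_1+w_2)\Big].$$

These losses are convex, lie in $[0,1]$ on $\mathbb B$, and satisfy Assumption 5.1. Up to an additive constant, $F=\frac\alpha2[(3-w_1)^2+(3-w_2)^2]$.

Put $s=\alpha\tau$ and $t=\alpha T$. The first coordinate follows $w_{1,k}=(1-s+su_k)w_{1,k-1}+3s$. The second follows the same recursion with $-u_k$. Hence the final loss $V(u)$ is even on $[-1,1]^K$, and

$$\partial_kV(u)=-\alpha s\,[A_k(u)-A_k(-u)],\qquad A_k(u)=(3-w_{1,K})\,w_{1,k-1}\prod_{j>k}(1-s+su_j).$$

Uniformly in $k$ and $u$, we have $w_{1,k}=1+s\sum_{j\le k}(2+u_j)+O(t^2)$. The product equals $1+s\sum_{j>k}(u_j-1)+O(t^2)$. With $U=\sum_ju_j$, this gives $A_k(u)-A_k(-u)=2s(U-2u_k)+O(t^2)$.

Fix a small $\epsilon\le1/72$, and put $\gamma=2\alpha s^2$. For $\alpha$ small and $K$ large, depending only on $\epsilon$,

$$|\partial_kV(u)+\gamma U|\le\epsilon\gamma K.\tag{7}$$

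**[The scheduler must commit]** Set $S=1$ if $\sum_{k\le K/2}(M_k-u_k)\le\sum_{k\le K/2}(m_k+u_k)$, and $S=-1$ otherwise. This sign is independent of the pools in the second half.

Consider the event that $M$ and $m$ both have first-half sums at least $\mu K/4$ and total sums at least $\mu K/2$. By Chebyshev's inequality, it has probability $1-O(1/K)$. On this event, integrate (7) from $u$ to $M$, or from $-u$ to $m$. This gives

$$V(u)-V(M)\ge\frac{\gamma\mu K}8\sum_k(M_k-u_k)\quad\text{if }U\ge0,$$

$$V(u)-V(m)\ge\frac{\gamma\mu K}8\sum_k(m_k+u_k)\quad\text{if }U\le0.$$

If $S=1$, the sum in the second line is at least $\mu K/4$. If $S=-1$, the same holds for the first line. The benchmark can attain both $V(M)$ and $V(-m)=V(m)$. Therefore

$$R(K)\ge\min\big\{S\,(V(M)-V(m)),\ \gamma\mu^2K^2/32\big\}.\tag{8}$$

**[The commitment is often wrong]** Let $W=\sum_k(M_k-m_k)$. Its first-half sum is at most $\varsigma\sqrt K$ in absolute value with probability at least $1/2$. Condition on the first half. By (6) and the Berry–Esseen theorem, for large $K$, $S$ times the second-half sum is below $-2\varsigma\sqrt K$ with probability bounded away from zero. Thus $\mathbb P(SW\le-\varsigma\sqrt K)\ge p_0$, where $p_0>0$ does not depend on $\epsilon$.

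Let $Q(z)=V(z)+\gamma\mu K\sum_kz_k$, so that

$$V(M)-V(m)=Q(M)-Q(m)-\gamma\mu KW.$$

By (7), replacing $M_k$ by an independent copy $M_k'$ changes $Q(M)$ by at most

$$\gamma\Big(\Big|\sum_{j\ne k}(M_j-\mu)\Big|+2+\epsilon K\Big)|M_k-M_k'|.$$

For $K\ge\epsilon^{-2}$, the Efron–Stein inequality gives $\operatorname{Var}Q(M)\le C\epsilon^2\gamma^2K^3/B$. The variables $Q(M)$ and $Q(m)$ have the same law. For a sufficiently small absolute $\epsilon$, it follows that $|Q(M)-Q(m)|\le\frac12\gamma\mu\varsigma K^{3/2}$ except with probability $p_0/4$.

For $K\ge K_0$, all these events hold together with probability at least $p_0/2$. Then (8) gives $R(K)\ge c\gamma K^{3/2}/\sqrt B$. Since $\gamma K^2=2\alpha^3T^2$, the theorem follows. ∎

## C.5 Uniform, Greedy and Efficient Schedulers (Proof of Proposition 5.5)

**[Upper bounds]** Every schedule has $R(K)\le2T$. Let $h=\nabla F(0)$. By Assumption 5.1, every schedule also satisfies

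$$\Big|F(x_K)-F(0)+\tau\sum_k\langle h,g_{\Omega_k}(0)\rangle\Big|\le\tfrac32T^2.$$

Consequently, top-$B$ selection by scores within $\Delta$ of $\langle h,g(0;\mathcal T)\rangle$ has $R(K)\le3T^2+2T\Delta$. The greedy scheduler ranks tasks by $[F(x)-F(x-\tau g(x;\mathcal T))]/\tau$, for which $\Delta\le2T$. The scores in part 2 have $\Delta\le T+\|\hat h-h\|$. With Lemma C.1(b), this proves part 2 and the upper bounds in part 1.

**[Lower bounds]** Use the types of Appendix C.4. Let $\alpha=1/25$, $s=\alpha\tau$, $t=\alpha T$ and $w=x+(1,0)$. For $\nu\in[0,1]$, set

$$\ell(x;\sigma)=\tfrac12+\alpha\Big[\tfrac12w_1^2+\nu w_2+\tfrac\sigma{16}(w_1-w_2)\Big].$$

For all $u\in[-1,1]^K$, we have $|w_{1,k}-(1-s)^k|\le t/16$. The next loss and the final loss $V$ satisfy

$$\frac{\partial F(x_k)}{\partial u_k}=\frac{\alpha s}{16}(\nu-w_{1,k}),\qquad\partial_kV=\frac{\alpha s}{16}\big(\nu-(1-s)^{K-k}w_{1,K}\big).$$

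If $\nu=0$, then $\partial_kV\le-\alpha s/32$. Uniform sampling has $\mathbb Eu_k=0$, so comparison with $u=M$ gives $\mathbb ER(K)\ge\alpha t\mu/32\ge cT$.

If $\nu=1-3t/2$, then $w_{1,k}\ge1-17t/16>\nu$. The greedy scheduler therefore always chooses $u_k=M_k$. For $k\le K/4$, however,

$$(1-s)^{K-k}w_{1,K}\le e^{-7t/4}+\frac t{16}\le1-\frac{13t}8,$$

so $\partial_kV\ge\alpha st/128$. Switching to $-m_k$ in these iterations shows that $\mathbb ER(K)\ge2\mu\lfloor K/4\rfloor\alpha st/128\ge cT^2$.

**[Hardness]** Take a graph with $p\ge2$ vertices, adjacency matrix $A$ and clique number $\omega$. Let a task be a uniformly random signed coordinate vector $v\in\mathbb R^p$, with

$$\ell(x;v)=\tfrac12-\tfrac14\langle v,x\rangle-\frac{x^\top Ax}{8p}.$$

Assumption 5.1 holds because $\|A\|\le p$. Take $B=1$ and $N=\lceil2p\log(20pK)\rceil$. With probability at least $9/10$, every pool contains all $2p$ tasks.

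Let $\bar v$ be the average of the selected vectors. Then $x_K=T\bar v/4+O(T^2)$, and

$$F(x_K)=\tfrac12-\frac{T^2}{128p}\bar v^\top A\bar v+O(T^3).$$

The Motzkin–Straus theorem [20] states that the maximum of $z^\top Az$ over probability vectors is $1-1/\omega$. Since $A$ is entrywise nonnegative and $\|\bar v\|_1\le1$, we always have $\bar v^\top A\bar v\le1-1/\omega$. Cycling through a maximum clique comes within $O(p/K)$ of this value. Thus regret at most $T^2K^{-b}$ implies

$$0\le1-\frac1\omega-\bar v^\top A\bar v\le Cp\,(K^{-b}+K^{1-a}+K^{-1}).$$

For $K$ a sufficiently large fixed power of $p$, the right side is below $1/p^2$. Distinct values of $1-1/\omega$ differ by more than $1/p^2$, so the schedule determines $\omega$. The success probability is at least $2/3-1/10>1/2$, and repetition amplifies it. A polynomial-time scheduler would therefore place CLIQUE in BPP. ∎
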